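# A minimax dichotomy for treatment contrasts in finely stratified cluster surveys

Claude

*Autonomous unpublished manuscript*

*Running title:* Limits of double robustness in stratified surveys

## Abstract

Many surveys draw two clusters from each of many strata. If the draw is simple random, cross-fitting gives root-$m$ inference for an adjusted treatment contrast once the outcome and propensity errors, $r_Q$ and $r_g$, are $o(m^{-1/4})$. Here $m$ counts the sampled clusters. We ask what any estimator can achieve under other first-stage designs. Our model has bounded clusters that are independent and identically distributed within strata, nuisance functions valid in every stratum, and a fixed within-stratum design based on a finite-valued frame variable. For black-box learners trained on one cluster per stratum, without the realized weights, exactly two minimax rates occur. The rate is $m^{-1/2}+r_Qr_g$ if the design information released to the analyst admits a *decoupling weight*, defined by a system of linear equations. Otherwise it is $m^{-1/2}+\min(r_Q,r_g)$, and double robustness gives no gain in rate. When the frame is large enough and its variable takes enough values, the slow rate holds for systematic sampling from a sorted frame, even if the whole frame is released. It also holds for Sampford's probability-proportional-to-size design if only the sampled sizes and weights are released. Under these designs no estimator is uniformly root-$m$ consistent under the quarter-rate conditions. Both examples cover any fixed number of at least two sampled clusters per stratum. For Sampford's design, releasing one more number per stratum restores the product rate.

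*Keywords:* Cross-fitting; Double robustness; Fine stratification; Joint inclusion probabilities; Minimax lower bound; Probability-proportional-to-size sampling; Systematic sampling.

## 1 Introduction

**Survey setting and inferential target.** Household surveys commonly select a few primary sampling units (PSUs) in each of many strata. Selection is often systematic along a sorted list, or has probability proportional to size (PPS). The public file usually gives stratum labels, PSU labels and weights, and omits joint selection probabilities.

Karim (2026a) studies a covariate-adjusted contrast $\Psi_N$, defined as the census mean of the augmented inverse-probability-weighted (AIPW) score at the true nuisance functions. That paper proves asymptotic normality and valid ultimate-cluster inference for cross-fitted estimators. It allows two PSUs per stratum, appreciable sampling fractions, and arbitrary learners with errors $o_p(m^{-1/4})$. Its first stage is simple random sampling without replacement (SRS-WOR), and it leaves unequal-probability first stages open.

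Under other designs, a training PSU carries information about its held-out partner. One might hope to remove the resulting bias by changing the folds, the weights or the score. We characterize when this is possible.

**Related work.** For independent, identically distributed observations, cross-fitted AIPW has error of order $m^{-1/2}+r_Qr_g$ (Chernozhukov et al., 2018). This is optimal when only the errors of given nuisance fits are known (Jin and Syrgkanis, 2024), in the structure-agnostic framework of Balakrishnan et al. (2023). Gu (2026) studies optimal use of a black-box learner in the partially linear model. These lower bounds do not involve a sampling design.

The closest results for dependent designs analyse particular procedures. Lu et al. (2025) construct conditionally independent folds for experiments. An et al. (2026) characterize the survey designs, among those with symmetric support, for which uniform folds have that property. Balkus et al. (2026) treat correlated units, centring the empirical-process term at the conditional law of the held-out data. The difficulty here is that this conditional law differs from the population law. Karim (2026b) allows unequal probabilities by holding out whole strata. That approach leaves a linear error term, which is negligible when, for example, the strata have comparable covariate laws. Our model does not assume such comparability.

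Chiba and Morikawa (2026) obtain efficiency bounds that depend on the design only through its limiting first-order inclusion probabilities. Their stratified examples have a fixed number of strata. With many strata, we find that designs with identical first-order probabilities can have different minimax rates.

Several tools below are borrowed. Inverse joint-probability weights are established for estimating variance components (Korn and Graubard, 2003; Lumley and Huang, 2023). Mixtures with matched moments, and their duality with unbiased estimation, are standard in lower bounds (Lepski et al., 1999; Polyanskiy and Wu, 2019). The product-rate lower bound adapts the random-sign argument of Robins et al. (2009).

**Contribution and scope.** We consider every design that selects a fixed number $n$ of the $M$ PSUs in each stratum, together with any finite-valued release of design information that includes the sampled PSUs' design variables and weights. The population model is that of Karim (2026a), with nuisance functions required to be valid in each stratum and with a finite-valued design variable.

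Theorem 1 gives the minimax rate over all estimators. A decoupling weight yields the product rate. If there is no such weight for even a pair of PSUs, the better of the outcome-regression and inverse-probability estimators is already rate-optimal. The classification is complete for learners that use one PSU per stratum and do not use the realized weights. This covers balanced cross-fitting with $n=2$.

The main step is Theorem 2. It turns any inconsistency in the decoupling equations into populations that the sample cannot distinguish, although their contrasts differ by the first power of the nuisance error. The learner in the construction is a cell mean. Corollary 1 decides the equations for several standard designs, and Corollary 2 gives the consequence for confidence intervals.

**Practical implications and assessment.** Joint inclusion probabilities are usually requested for variance estimation. Here they can determine the attainable rate of the point estimate. The results concern worst cases and do not measure the bias in any particular survey.

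Section 2 sets out the model, Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their limits. Section S1 contains all proofs.

## 2 Framework, target, and estimator

**Population generation.** There are $H$ strata of $M$ PSUs each. A PSU has a design variable $x$ in a finite set $\mathcal X$, such as a size measure or a sorting key. It also has a cluster of units $O=(C,A,Y)\in\mathbb R\times\{0,1\}\times[0,1]$. Cluster sizes lie between $1$ and a fixed $n_{\max}\ge2$.

**Condition 1 (Cluster model).** PSUs are independent, and those in stratum $h$ have a common law $P_h$.

For a function $F$ of a unit, let $\mu_h(F)$ be its expected cluster total under $P_h$. Put
$$
B=\sum_h\mu_h(1),\qquad P_0F=B^{-1}\sum_h\mu_h(F).
$$

**Condition 2 (Shared nuisance functions).** There are functions $Q_0(a,c)\in[0,1]$ and $g_0(c)\in[\delta,1-\delta]$ that are the outcome regression and the propensity under every unit law $\mu_h/\mu_h(1)$. The constant $\delta\in(0,1/4]$ is fixed.

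Apart from positivity, Condition 2 is automatic if the covariates determine the stratum. Imposing it makes the lower bounds stronger.

**Sample selection.** A known design, the same in all strata, selects $n$ PSUs from each, where $2\le n<M$. Thus $m=nH$. Selection is independent across strata and depends on a stratum only through its frame $(x_1,\dots,x_M)$. The inclusion probabilities $\pi_k$, given the frame, are positive. Selected clusters are observed in full. We list them in uniformly random order $k_1,\dots,k_n$ and write $X_i=x_{k_i}$.

**The resulting sample.** For each stratum the analyst receives the selected clusters and a finite-valued *release*
$$
\Omega=(\Omega_0;\Omega_1,\dots,\Omega_n).
$$
Its entries are computed from the frame and the design's randomization, before the random listing. The entry $\Omega_0$ concerns the stratum. The entry $\Omega_i$ is attached to the $i$th listed PSU and includes $(X_i,\pi_{k_i})$. The *weights release* contains nothing else. Larger releases may contain joint probabilities, ranks or the whole frame.

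The law $\Pr_p$ of $\Omega$ depends on $P_h$ only through the distribution $p$ of $x$. It is invariant under permutations of the positions $1,\dots,n$. Given $\Omega$, the selected clusters are independent with laws $P_h(\cdot\mid X_i)$. We write $\Omega^h$ for the release in stratum $h$, and $T_{hi}(F)$ for the total of $F$ over its $i$th listed cluster.

**Target.** For $\eta=(Q,g)$ define
$$
H_g=\frac{A}{g(C)}-\frac{1-A}{1-g(C)},\qquad
\varphi_\eta=H_g\{Y-Q(A,C)\}+Q(1,C)-Q(0,C).
$$
The target $\Psi_N$ is the average of $\varphi_{\eta_0}$ over all population units. Its model counterpart is $\Psi=P_0\varphi_{\eta_0}$.

**Learners and minimax risk.** Fix $1\le t<n$. A *learner of order $t$* is a measurable map $\mathcal L$ that returns $\widehat Q\in[0,1]$ and $\widehat g\in[\delta,1-\delta]$. Its inputs are the stratum labels, design variables and clusters in positions $2,\dots,t+1$ of every stratum. A training set in balanced $V$-fold cross-fitting has this law with $t=n-n/V$.

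Let $\mathcal P(\mathcal L;r_Q,r_g)$ contain all $P=(P_1,\dots,P_H)$ that satisfy Conditions 1 and 2 and
$$
\mathbb E\|\widehat Q-Q_0\|^2\le r_Q^2,\qquad \mathbb E\|\widehat g-g_0\|^2\le r_g^2 .
$$
The norms are in $L^2(P_0)$, with the squared outcome error summed over both arms. The minimax risk is
$$
\mathcal R_t=\sup_{\mathcal L}\ \inf_{\widehat\psi}\ \sup_{P\in\mathcal P(\mathcal L;r_Q,r_g)}\mathbb E_P|\widehat\psi-\Psi_N| ,
$$
where an empty supremum is zero. Expectations include both population generation and sampling. The estimator is any function of all the released data. It may depend on $\mathcal L$, $r_Q$ and $r_g$, and it may retrain the learner, use other folds, or ignore the learner.

**Decoupling weights.** Write $p(a)=\sum_xp(x)a(x)$. A real function $W$ of the release is a *decoupling weight of order $t$* if
$$
\mathbb E_pW=1,\qquad
\mathbb E_p\{W\,a(X_1)\,\xi(X_2,\dots,X_{t+1})\}=0\quad\text{whenever }p(a)=0, \tag{1}
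$$
for every distribution $p$ on $\mathcal X$ and all functions $a,\xi$. After weighting, the first PSU behaves like a fresh population draw, independent of the training PSUs. The training PSUs need not be representative, and $W$ may be negative. A weight of order $t$ is also a weight of each smaller order. Under SRS-WOR, $W=1$ works.

**Estimator.** The upper bounds use
$$
\widehat\psi(W,F)=\frac{\sum_hW(\Omega^h)\,T_{h1}(F)}{\max\{H,\ \sum_hW(\Omega^h)\,T_{h1}(1)\}} . \tag{2}
$$
Averaging (2) over cyclic rotations of the listing gives a cross-fitted version with the same risk bound.

**Obstructions (intermediate property).** A *$(\kappa,\epsilon)$-obstruction* is a finite list $(p_\ell,a_\ell,\xi_\ell,\gamma_\ell)$, $\ell=1,\dots,L$, together with a permutation-invariant set $\mathcal G$ of releases. Each $p_\ell$ is a distribution on $\mathcal X$. The functions $a_\ell,\xi_\ell$ on $\mathcal X$ and the numbers $\gamma_\ell$ are bounded by one in absolute value. We require
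$$
p_\ell(a_\ell)=0,\qquad \frac1L\sum_\ell\gamma_\ell=\kappa>0,\qquad \Pr\nolimits_{p_\ell}(\Omega\notin\mathcal G)\le\epsilon,
$$
and
$$
\sum_\ell\Pr\nolimits_{p_\ell}(\Omega=\omega)\,\bigl\{a_\ell(X_1(\omega))\,\xi_\ell(X_2(\omega))-\gamma_\ell\bigr\}=0\qquad(\omega\in\mathcal G). \tag{3}
$$
Lemma 3 shows that an obstruction with $\epsilon=0$ exists whenever (1) has no solution of order one.

## 3 Main results

The first theorem identifies the two rates. The second gives the lower bound behind the slower one.

**Theorem 1 (Minimax dichotomy).** *Fix $n$, $M$, $\mathcal X$, the design, the release and $1\le t<n$. The following hold for all $H\ge1$ and $r_Q,r_g\in(0,1/4]$, with constants that do not depend on $H$, $r_Q$ or $r_g$.*

*(a) Product rate. If a decoupling weight $W$ of order $t$ exists, then*
$$
\mathcal R_t\asymp m^{-1/2}+r_Qr_g ,
$$
*and $\widehat\psi(W,\varphi_{\widehat\eta})$ attains this rate.*

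*(b) First-order rate. If no decoupling weight of order one exists, then*
$$
\mathcal R_t\asymp m^{-1/2}+\min(r_Q,r_g) .
$$
*A survey-weighted outcome-regression estimator attains this rate when $r_Q\le r_g$. A survey-weighted inverse-probability estimator attains it otherwise.*

*For $t=1$, and hence whenever $n=2$, exactly one of (a) and (b) applies.*

*Proof.* See Section S1.5.

Let $\mathcal L^*$ be the following learner. It sets $\widehat g\equiv1/2$. For $c>0$ it sets $\widehat Q(a,c)$ to the mean outcome of the training units with covariate $c$. If $c\le0$, or if there are no such units, it sets $\widehat Q(a,c)=1/2$.

**Theorem 2 (First-order lower bound).** *There are constants $r^*\in(0,1/4]$ and $K$, depending only on $n$, with the following property. Suppose the design and release have a $(\kappa,\epsilon)$-obstruction. Then for every $H\ge1$, $1\le t<n$, $0<r\le r^*$, $d>0$ and every estimator $\widehat\psi$,*
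$$
\inf_{P\in\mathcal P(\mathcal L^*;r,r)}\Pr\nolimits_P\bigl(|\widehat\psi-\Psi_N|\le d\bigr)\ \le\ \frac{Kd}{\kappa r}+\frac{16}{Hd^2}+H\epsilon . \tag{4}
$$

*Proof.* See Section S1.4.

We apply these results to three designs. In *sorted systematic sampling*, $M=nI$ for an integer $I\ge2$. The frame is sorted by $x\in\mathcal X\subset\mathbb R$, with ties broken at random, and every $I$th PSU is taken from a uniform random start. The *split-frame design* has $n=2$ and $M$ even, and takes one PSU uniformly from each half of the sorted frame, independently. *Sampford's design* selects the set $s$ of size $n$ with probability
$$
\frac1D\Bigl\{\sum_{k\in s}(1-\pi_k)\Bigr\}\prod_{k\in s}\frac{\pi_k}{1-\pi_k},\qquad \pi_k=\frac{nx_k}{\sum_lx_l}<1, \tag{5}
$$
where $D$ is the normalizing constant. Its inclusion probabilities are exactly the $\pi_k$ (Sampford, 1967). For $n=2$ it is also the Brewer–Durbin design.

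**Corollary 1 (Standard designs).**

*(i) Sorted systematic sampling with $|\mathcal X|\ge M+1$ falls under Theorem 1(b), whatever is released. If $|\mathcal X|\ge2n$, it has an obstruction with $\kappa=1/(4n^2)$ and $\epsilon=2n\exp\{-M/(2n^2)\}$, again for every release.*

*(ii) Suppose $M\ge4n-4$, and $\mathcal X$ consists of at least $3n-1$ consecutive positive integers with $n\max\mathcal X<M\min\mathcal X$. Then Sampford's design with the weights release falls under Theorem 1(b).*

*(iii) Suppose every set of $n$ PSUs has positive selection probability on every frame, and the probability of the selected set is released. Then Theorem 1(a) applies for every $t<n$. This includes Sampford's design with $D$ released.*

*(iv) The split-frame design, with the ranks of the selected PSUs released, falls under Theorem 1(a).*

*Proof.* See Section S1.6.

**Corollary 2 (Failure of the quarter-rate conditions).** *Fix $n$. Consider either a fixed design and release covered by Theorem 1(b), or sorted systematic sampling with $|\mathcal X|\ge2n$ and $M/\log m\to\infty$. Let $r_m\to0$ with $\sqrt m\,r_m\to\infty$, and let $d_m=o(r_m)$. For every sequence of estimators there are laws in $\mathcal P(\mathcal L^*;r_m,r_m)$ along which*
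$$
\Pr\bigl(|\widehat\psi-\Psi_N|\le d_m\bigr)\to0 .
$$

*Proof.* Enlarge $d_m$ if necessary, so that $\sqrt m\,d_m\to\infty$ while $d_m=o(r_m)$. Take the obstruction from Lemma 3 or from Corollary 1(i). All three terms of (4) then tend to zero. ∎

*What this means for an analyst.* Take $r_m=m^{-1/3}$, which meets the quarter-rate conditions. Under the designs of Corollary 2, every interval whose length is bounded by a constant times $m^{-1/2}$ has worst-case coverage tending to zero. This includes the ultimate-cluster Wald interval, because its fitted scores and relative weights are bounded. If the only guarantee is a common nuisance error $r_m$, uniform root-$m$ estimation requires $r_m=O(m^{-1/2})$.

**Structure of the proof.** A decoupling weight restores the usual second-order bias (Lemma 1). The terms $m^{-1/2}$ and $r_Qr_g$ are unavoidable under every design (Lemma 2). If no weight exists, linear algebra gives an obstruction (Lemma 3).

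Theorem 2 then combines two perturbations. The first links a PSU's treatment to its own outcome residual, and changes the contrast by order $r$. The second leaves the contrast unchanged, but through the design it links that treatment to the residuals of the other selected PSUs. Equation (3) makes the two links equally strong. Together they link treatment only to a score for a common shift of all residuals. Such a shift cannot be detected, because the stratum's outcome level is unknown.

## 4 Illustration: two PSUs per stratum

Take $n=2$, $M=20$, $\mathcal X=\{10,\dots,30\}$ and $r_Q=r_g=m^{-1/3}$. Theorem 1 and Corollary 1 give the following rates.

| First-stage design | Release | Equal probabilities | Every pair can be selected | Minimax rate |
|---|---|---|---|---|
| SRS-WOR | weights | yes | yes | $m^{-1/2}$ |
| Sampford | weights | no | yes | $m^{-1/3}$ |
| Sampford | weights and the pair's probability | no | yes | $m^{-1/2}$ |
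| Sorted systematic | whole frame | yes | no | $m^{-1/3}$ |
| Split-frame | weights and ranks | yes | no | $m^{-1/2}$ |

The second and third rows use the same sample, so the difference between them is due entirely to the release. The table also shows that equal probabilities are neither necessary nor sufficient for the product rate. The same is true of positive joint inclusion probabilities, the classical condition for unbiased variance estimation.

## 5 Discussion

**Main contribution.** The quarter-rate guarantee of Karim (2026a) cannot be extended to general PPS first stages by any estimator that sees only the weights release. The hard populations have independent, identically distributed clusters within strata, two units per cluster, bounded outcomes and propensities near one half. Half of their units have independent scores $\pm1$, so the failure does not come from a degenerate leading term.

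Sampford's design has bounded relative weights here. It also satisfies that paper's condition $\pi_{kl}\le\pi_k\pi_l$ (Brändén and Jonasson, 2012). Systematic sampling does not satisfy that condition, but it shows that the loss can persist with equal weights, a known frame and a vanishing sampling fraction.

**Implications for practice.** A survey producer can sometimes remove the difficulty at little cost. For a design in which every sample is possible, it suffices to release the probability of the selected set in each stratum. When a sorted frame is wanted and $n=2$, the split-frame design with released ranks keeps the product rate.

**Limitations and future work.**

*Design.* The design is common to all strata, $n$ is fixed, and selected clusters are fully observed. The constants in Theorem 1 depend on the design. For Sampford's design the lower-bound constant may be very small, and we make no claim as $M$ grows.

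*Nuisance and model assumptions.* For $t\ge2$ we have not determined the rate when a weight of order one exists but none of order $t$ does. The product-rate upper bound uses Condition 2, and the upper bounds exclude learners that use the realized weights. The lower bounds remain valid when those restrictions are dropped. They rely on a covariate that identifies the stratum, with no smoothness across strata. Additional structure of that kind may permit faster rates.

*Inference.* Theorem 1(a) is a statement about rates. We do not claim that (2) is efficient or that the usual variance estimator applies to it.

## Supplementary material

### S1 Proofs

Implied constants may depend on the design, the release, $\delta$ and $n_{\max}$, except in Section S1.4.

#### S1.1 Upper bounds

The cluster totals of $\varphi_{\eta_0}-\Psi$ are independent and bounded, and their means sum to zero. The population has at least $HM$ units. Hence
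$$
\mathbb E|\Psi_N-\Psi|\lesssim m^{-1/2}. \tag{6}
$$

**Lemma 1.** *Let $P\in\mathcal P(\mathcal L;r_Q,r_g)$, where $\mathcal L$ has order $t$.*

*(a) If $W$ is a decoupling weight of order $t$, then $\mathbb E|\widehat\psi(W,\varphi_{\widehat\eta})-\Psi_N|\lesssim m^{-1/2}+r_Qr_g$.*

*(b) For any design, put $w=n/(M\pi_{k_1})$. The risk of $\widehat\psi\{w,\widehat Q(1,\cdot)-\widehat Q(0,\cdot)\}$ is $\lesssim m^{-1/2}+r_Q$. The risk of $\widehat\psi(w,H_{\widehat g}Y)$ is $\lesssim m^{-1/2}+r_g$.*

*Proof.* Write (2) as $\widehat A/\max(H,\widehat B)$. Since $B\ge H$ and $|\Psi|\le1$,
$$
|\widehat\psi-\Psi|\le H^{-1}\bigl(|\widehat A-B\Psi|+|\widehat B-B|\bigr). \tag{7}
$$
By (1), $\mathbb E_p\{Wa(X_1)\}=p(a)$ for every $a$. The same holds for $w$, because $k_1=k$ has probability $\pi_k/n$ given the frame. With either weight, the weighted total $T_{h1}(F)$ of a fixed bounded $F$ therefore has mean $\mu_h(F)$. Both weights are bounded, since the release is finite-valued.

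Independence across strata gives $\mathbb E|\widehat B-B|\lesssim\sqrt H$. It gives the same bound for $\widehat A-B\Psi$ when the true nuisances are used, since all three scores then have $P_0$-mean $\Psi$. By (6) and (7), it remains to bound the effect of fitting on $\widehat A$. Let $\mathcal T$ be the $\sigma$-field of the learner's inputs. The strata are independent given $\mathcal T$.

(a) Put $F=\varphi_{\widehat\eta}-\varphi_{\eta_0}$, which is bounded and $\mathcal T$-measurable. Let $a_h(x)$ be its expected cluster total under $P_h(\cdot\mid x)$. Given their design variables, the training clusters are independent of the release. Applying (1) to $a_h-\mu_h(F)$ therefore gives
$$
\mathbb E\{W(\Omega^h)T_{h1}(F)\mid\mathcal T\}=\mu_h(F)\,\mathbb E\{W(\Omega^h)\mid\mathcal T\}.
$$
By Condition 2,
$$
\mu_h(F)=\mu_h\Bigl[(\widehat g-g_0)\Bigl\{\frac{(\widehat Q-Q_0)(1,\cdot)}{\widehat g}+\frac{(\widehat Q-Q_0)(0,\cdot)}{1-\widehat g}\Bigr\}\Bigr].
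$$
By Cauchy–Schwarz, the absolute conditional means sum to at most a constant times $H\|\widehat Q-Q_0\|\,\|\widehat g-g_0\|$. This has expectation $\lesssim Hr_Qr_g$. The conditional variance of the sum is $\lesssim H$.

(b) Let $F$ be the absolute difference between the fitted and true scores. Then $\mathbb E P_0F^2\lesssim r^2$, with $r=r_Q$ or $r=r_g$ respectively. Define $a_h$ as before. Let $p_h$ be the law of $x$ in stratum $h$, and let $q_h(x)$ be the conditional probability, given $\mathcal T$, that $X_1=x$ in that stratum. Summing over $x$ with $p_h(x)>0$,
$$
\mathbb E\sum_hT_{h1}(F)=\mathbb E\sum_{h,x}q_h(x)a_h(x)
\le\Bigl\{\mathbb E\sum_{h,x}\frac{q_h(x)^2}{p_h(x)}\Bigr\}^{1/2}\Bigl\{\mathbb E\sum_{h,x}p_h(x)a_h(x)^2\Bigr\}^{1/2}.
$$
We have $\mathbb Eq_h(x)^2\le\mathbb Eq_h(x)\le Mp_h(x)$, so the first expectation is at most $HM|\mathcal X|$. The second is at most $n_{\max}B\,\mathbb EP_0F^2\lesssim Hr^2$. The product of their square roots is $\lesssim Hr$. ∎

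#### S1.2 Lower bounds common to all designs

**Lemma 2.** *For every design and release, $\mathcal R_t\gtrsim m^{-1/2}+r_Qr_g$.*

*Proof.* Use the constant learner $\widehat Q=\widehat g=1/2$, single-unit clusters, a constant design variable and the same law in all strata. The sample then consists of $m$ independent units.

First let $C$ be constant and let $A,Y$ be independent fair coins. The scores are independent signs, and $(M-n)H$ of them are independent of the data. Their sum is symmetric, with mean absolute value of order $\sqrt H$. Hence $\mathcal R_t\gtrsim m^{-1/2}$.

Next let $C$ be uniform on $\{1,\dots,G\}$, and draw independent fair signs $s_c$. For $j\in\{0,1\}$ let $Y$ be binary, with
$$
g_0(c)=\tfrac12+r_gs_c,\qquad Q_0(0,c)=\tfrac12,\qquad Q_0(1,c)=\tfrac12+\frac{j\,r_Qs_c}{4g_0(c)} .
$$
The constant learner has the required accuracy. Averaged over $s_c$, the variables $A,Y$ are independent fair coins for both values of $j$. The two mixtures therefore agree unless two sampled covariates coincide, an event of probability at most $m^2/G$.

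For $j=0$ we have $\Psi=0$. For $j=1$, $\Psi\to-r_Qr_g/(1-4r_g^2)$ in probability as $G\to\infty$. Every estimator thus has worst-case risk at least $r_Qr_g/2$ for $\Psi$. By (6), $\mathcal R_t\ge r_Qr_g/2-O(m^{-1/2})$. Combining the two bounds proves the lemma. ∎

#### S1.3 From the decoupling equations to an obstruction

**Lemma 3.** *If there is no decoupling weight of order one, there is a $(\kappa,0)$-obstruction for some $\kappa>0$.*

*Proof.* For $t=1$, (1) is a family of linear equations in the finitely many unknowns $W(\omega)$. If it is inconsistent, some finite linear combination of the equations has zero left side and nonzero right side. Otherwise the right sides would define a linear functional on the span of the coefficient vectors, and any extension of that functional would be a solution.

In such a combination, absorb the multipliers of the homogeneous equations into the functions $a_\ell$. Call the multipliers of the normalizing equations $-\gamma_\ell$, and insert zero terms where needed. The coefficient of each $W(\omega)$ vanishes, which is (3) with $\mathcal G$ the set of all releases. The nonzero right side gives $\sum_\ell\gamma_\ell\ne0$.

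Rescale each pair $(a_\ell,\xi_\ell)$, keeping its product, so that $|\xi_\ell|\le1$. Finally multiply all $a_\ell$ and $\gamma_\ell$ by one small constant of the appropriate sign. ∎

#### S1.4 Proof of Theorem 2

*Step 1: stratum laws.* Let $\vartheta=(\ell,\theta,\alpha,\beta,\zeta)$, where $\ell$ indexes the obstruction, $\theta\in\mathbb R/2\pi\mathbb Z$, and $\alpha,\beta,\zeta\in[-1/4,1/4]$. A PSU in a stratum with parameter $\vartheta$ has $x\sim p_\ell$. Given $x$, draw $(Z,S)\in\mathbb R\times\{-1,1\}$ with density
$$
\tfrac14e^{-|Z|}\Bigl[1+\beta\,\xi_\ell(x)\operatorname{sgn}Z+S\cos U\,\{\alpha\,a_\ell(x)+\zeta\operatorname{sgn}Z\}\Bigr],\qquad U=\theta+rZ\pmod{2\pi}. \tag{8}
$$
The bracket is at least $1/4$. Summing over $S$ and the sign of $Z$ shows that (8) is a probability density and that $|Z|$ is standard exponential given $x$.

A cluster in stratum $h$ has two units. The first has
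$$
C=h,\qquad A=\frac{1+S}2,\qquad Y=\frac12+\frac{\sin U}4 .
$$
The second has $C=-h$, and its $A$ and $Y$ are fair coins independent of each other and of everything else. Each stratum has its own parameter $\vartheta_h$. Condition 1 holds, and the covariate determines the stratum.

*Step 2: the learner is accurate.* Since $p_\ell(a_\ell)=0$, the term in $\alpha$ disappears when (8) is averaged over $x$. For a standard Laplace variable $Z$,
$$
\mathbb E\cos(rZ)=\frac1{1+r^2},\qquad \mathbb E\{\sin(rZ)\operatorname{sgn}Z\}=\frac r{1+r^2}.
$$
It follows that
$$
\mathbb E_\vartheta S=-\frac{\zeta r\sin\theta}{1+r^2}. \tag{9}
$$
Hence $|g_0(h)-1/2|\le r/8\le1/32$, and Condition 2 holds.

Put $y_\theta=1/2+(\sin\theta)/4$. A first unit satisfies $|Y-y_\theta|\le r|Z|/4$. Each arm has probability at least $15/32$, so $|Q_0(a,h)-y_\theta|\le8r/15$. In a selected PSU, $|Z|$ is still standard exponential. The mean of the training outcomes with $C=h$ is therefore within $\sqrt2\,r/4$ of $y_\theta$ in root mean square.

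Since $8/15+\sqrt2/4<1$, each arm has mean squared error at most $r^2$ at $C=h$. The first units carry half the mass of $P_0$, and the learner is exact on the second units. Thus every choice of $\vartheta_1,\dots,\vartheta_H$ gives a law in $\mathcal P(\mathcal L^*;r,r)$.

*Step 3: the contrast.* The expected mean of the true score in stratum $h$ is
$$
\psi(\vartheta)=\frac{Q_0(1,h)-Q_0(0,h)}2=\frac{\operatorname{Cov}_\vartheta(S,\sin U)}{4\{1-(\mathbb E_\vartheta S)^2\}} .
$$
If $\zeta=0$, then $S$ is independent of $Z$ after averaging over $x$, so $\psi(\vartheta)=0$. If $\alpha=\beta=0$, then
$$
\mathbb E_\vartheta(S\sin U)=\frac{\zeta r\cos2\theta}{1+4r^2},\qquad \mathbb E_\vartheta\sin U=\frac{\sin\theta}{1+r^2}.
$$
With (9) and $\cos2\theta+\sin^2\theta=\cos^2\theta$, this gives
$$
\psi(\ell,\theta,0,0,\zeta)=\tfrac14\zeta r\cos^2\theta+O(r^3). \tag{10}
$$
The left side does not depend on $\ell$, and the implied constant is absolute.

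*Step 4: a signed mixture.* Fix $n+1$ distinct points in $[-1/4,1/4]$. Their Vandermonde matrix is invertible, so they carry a signed measure $\nu$ with
$$
\int v^j\,\nu(dv)=\mathbf 1\{j=1\},\qquad j=0,\dots,n .
$$
Its total variation $\|\nu\|\ge4$ depends only on $n$. Let $\delta_v$ denote a point mass. Define a signed measure on $(\ell,\theta,\alpha,\beta,\zeta)$ by
$$
\Lambda=\frac1L\sum_\ell\delta_\ell\otimes\mathrm{Unif}\otimes\bigl(\nu\otimes\nu\otimes\delta_0+\gamma_\ell\,\delta_0\otimes\delta_0\otimes\nu\bigr).
$$
It has total mass zero and total variation at most $2\|\nu\|^2$. By Step 3,
$$
\int\psi\,d\Lambda=\kappa\bigl\{r/8+O(\|\nu\|r^3)\bigr\}\ge\kappa r/16 \tag{11}
$$
for $r\le r^*$, where $r^*\le1/4$ depends only on $n$.

*Step 5: the mixture cannot be seen in the sample.* Apart from the independent fair coins, the data from a stratum are a function of $\Omega$ and $(U_i,S_i)_{i\le n}$. We claim that, for every bounded measurable function $F$ of $(U_i,S_i)_{i\le n}$ and every $\omega\in\mathcal G$,
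$$
\int\mathbb E_\vartheta\bigl[F\,\mathbf 1\{\Omega=\omega\}\bigr]\,\Lambda(d\vartheta)=0. \tag{12}
$$

Let $\mathbb E^\circ$ denote expectation when $\theta$ is uniform, the $Z_i$ are standard Laplace and the $S_i$ are fair signs, all independently. Given $\Omega=\omega$, the density of $(Z_i,S_i)_{i\le n}$ relative to this reference law is the product of the $n$ brackets in (8). That product is a polynomial of degree at most $n$ in $(\alpha,\beta,\zeta)$.

Integration against $\nu\otimes\nu\otimes\delta_0$ extracts the coefficient of $\alpha\beta$, which is
$$
\sum_{i\ne j}a_\ell(X_i)\,\xi_\ell(X_j)\,S_i\cos U_i\operatorname{sgn}Z_j .
$$
Integration against $\delta_0\otimes\delta_0\otimes\nu$ extracts the coefficient of $\zeta$, which is
$$
\sum_iS_i\cos U_i\operatorname{sgn}Z_i .
$$
Put $\Gamma(\omega)=L^{-1}\sum_\ell\gamma_\ell\Pr_{p_\ell}(\Omega=\omega)$. The set $\mathcal G$ and the laws $\Pr_{p_\ell}$ are permutation-invariant. Hence (3) gives, for every $i\ne j$,
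$$
\frac1L\sum_\ell\Pr\nolimits_{p_\ell}(\Omega=\omega)\,a_\ell(X_i(\omega))\,\xi_\ell(X_j(\omega))=\Gamma(\omega).
$$
The diagonal and off-diagonal terms thus have the same multiplier, and the left side of (12) equals
$$
\Gamma(\omega)\,\mathbb E^\circ\Bigl[F\cdot\Bigl(\sum_iS_i\cos U_i\Bigr)\Bigl(\sum_j\operatorname{sgn}Z_j\Bigr)\Bigr]. \tag{13}
$$

Let $\bar F(z_1,\dots,z_n)$ be the average of $F\cdot\sum_iS_i\cos U_i$ over $\theta$ and the signs $S_i$, with $Z=z$ held fixed. It is bounded. It is unchanged when the same number $v$ is added to every $z_j$, because this only rotates the uniform angle $\theta$. Therefore
$$
\int\bar F(z)\prod_j\tfrac12e^{-|z_j-v|}\,dz
$$
does not depend on $v$. Differentiating at $v=0$, by dominated convergence, gives $\mathbb E^\circ\{\bar F(Z)\sum_j\operatorname{sgn}Z_j\}=0$. So (13) vanishes, which proves (12).

*Step 6: conclusion.* The positive and negative parts of $\Lambda$ have equal mass. This mass is at most $\|\nu\|^2$, and it is positive by (11). Normalize the two parts to probability measures $\Pi_1$ and $\Pi_0$. Then
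$$
\Delta:=\int\psi\,d\Pi_1-\int\psi\,d\Pi_0\ge\frac{\kappa r}{16\|\nu\|^2}.
$$
Draw $u$ uniformly from $[0,1]$. Given $u$, draw $\vartheta_1,\dots,\vartheta_H$ independently from $(1-u)\Pi_0+u\Pi_1$, and then generate the population and the sample.

Given $u$, $\Psi_N$ is the average of $H$ independent stratum means. Each is bounded by $4$ in absolute value and has expectation $\psi_u=\int\psi\,d\Pi_0+u\Delta$. Chebyshev's inequality gives
$$
\Pr(|\Psi_N-\psi_u|>d)\le16/(Hd^2).
$$
Let $\mathcal E$ be the event that all releases lie in $\mathcal G$, so that $\Pr(\mathcal E^c)\le H\epsilon$. By (12), the law of the data restricted to $\mathcal E$ does not depend on $u$. For each value of the data, the set of $u$ with $|\widehat\psi-\psi_u|\le2d$ has length at most $4d/\Delta$. Consequently
$$
\Pr(|\widehat\psi-\Psi_N|\le d)\le\frac{4d}\Delta+\frac{16}{Hd^2}+H\epsilon .
$$
By Step 2, the left side is an average over laws in $\mathcal P(\mathcal L^*;r,r)$. This proves (4) with $K=64\|\nu\|^2$. ∎

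*Remark (Binary outcomes).* Give the first unit a Bernoulli outcome with mean $1/2+(\sin U)/4$. Give the second unit the covariate $-h-U/(2\pi)$, with $U\in[0,2\pi)$. Let the learner read $U$ from that covariate and average $1/2+(\sin U)/4$ over the stratum's training PSUs. The nuisance errors and the contrast are unchanged, and the data are a randomized function of $\Omega$ and $(U_i,S_i)_{i\le n}$. Thus (4) holds with this learner, and Theorem 1 remains true when outcomes are restricted to be binary.

#### S1.5 Proof of Theorem 1

Part (a) follows from Lemmas 1(a) and 2. The upper bound in part (b) is Lemma 1(b).

For the lower bound in part (b), take the obstruction from Lemma 3. Put $r=\min(r_Q,r_g,r^*)$, so that $r\asymp\min(r_Q,r_g)$, and put $d=\kappa r/(4K)$. If $Hd^2\ge64$, the right side of (4) is at most $1/2$, and so $\mathcal R_t\ge d/2$. Otherwise $r\lesssim m^{-1/2}$. In both cases, combining with Lemma 2 gives $\mathcal R_t\gtrsim m^{-1/2}+r$. ∎

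#### S1.6 Proof of Corollary 1

We first derive a necessary condition on individual frames. Let $W$ be a function of the release, and let $\rho$ be an independent uniform permutation of $1,\dots,M$. For $x,y\in\mathcal X$ and $z\in\mathcal X^{M-2}$, put
$$
c(x,y,z)=M(M-1)\,\mathbb E\bigl[W\,\mathbf 1\{k_1=\rho(1),\,k_2=\rho(2)\}\bigm|(x_{\rho(1)},\dots,x_{\rho(M)})=(x,y,z)\bigr].
$$
This function is symmetric in the entries of $z$ and does not depend on $p$.

**Lemma 4.** *If $W$ is a decoupling weight of order one, then $c(x,y,z)=c(y,z)$ does not depend on $x$. Moreover, for every $v\in\mathcal X^{M-1}$, the average of $c(v_j,v_{-j})$ over $j$ equals one.*

*Proof.* A symmetric function of independent draws from $p$ vanishes if its mean is zero for every $p$ with full support. Indeed, the mean is a homogeneous polynomial in $p$ whose coefficients are positive multiples of the function's values. This is the completeness argument of Halmos (1946).

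By the definition of $c$,
$$
\mathbb E_p\bigl[W\,\mathbf 1\{X_1=x,X_2=y\}\bigr]=p(x)\,p(y)\,\mathbb E_{z\sim p^{M-2}}\,c(x,y,z).
$$
By (1), the left side equals $p(x)\,\mathbb E_p[W\mathbf 1\{X_2=y\}]$. Thus the mean over $z$ does not depend on $x$, and completeness gives the first claim. The equation $\mathbb E_pW=1$ now says that $c(y,z)$ has mean one under every $p^{M-1}$. Completeness, applied to its symmetrization, gives the second claim. ∎

*Part (i).* Suppose $|\mathcal X|\ge M+1$ and a weight of order one exists. Choose values
$$
x'<v_1<x''<v_2<\dots<v_{M-1}.
$$
Two PSUs can be selected together only if their ranks are congruent modulo $I$.

In the frame $(x',v)$, the value $x'$ has rank $1$ and $v_j$ has rank $j+1$. So $c(v_j,v_{-j})=0$ unless $j\equiv0\pmod I$. In the frame $(x'',v)$, the value $x''$ has rank $2$. If $j\equiv0\pmod I$, then $j\ge2$ and $v_j$ has rank $j+1\not\equiv2\pmod I$. So $c(v_j,v_{-j})=0$ for those $j$ as well. This contradicts Lemma 4. The argument places no restriction on the release.

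For the second statement, label $2n$ values of $\mathcal X$ as $1,\dots,2n$. Let $L=2n$, let every $p_\ell$ be uniform on these values, and set
$$
a_\ell(x)=\mathbf 1\{x=\ell\}-\frac1{2n},\qquad \xi_\ell(x)=-\mathbf 1\{x=\ell\},\qquad \gamma_\ell=\frac1{4n^2}.
$$
Let $\mathcal G$ contain the releases in which $X_1,\dots,X_n$ are distinct. For any such release of positive probability,
$$
\sum_\ell a_\ell(X_1)\xi_\ell(X_2)=\frac1{2n}=\sum_\ell\gamma_\ell ,
$$
so (3) holds. Two selected PSUs can share a value only if it occurs more than $M/n$ times in the frame. Each count is binomial with mean $M/(2n)$. Hoeffding's inequality and a union bound give $\Pr(\Omega\notin\mathcal G)\le2n\exp\{-M/(2n^2)\}$.

*Part (ii).* Put $\lambda_k=\pi_k/(1-\pi_k)$, and let $e_i$ be the $i$th elementary symmetric polynomial. We use Sampford's formula
$$
D=\sum_{i=0}^{n-1}(n-i)\,e_i(\lambda). \tag{14}
$$
To verify it, put $d_i=\sum_k\pi_ke_i(\lambda_{-k})$, so that $d_0=n$ and $D=d_{n-1}$. The identities $e_i(\lambda)=e_i(\lambda_{-k})+\lambda_ke_{i-1}(\lambda_{-k})$ and $\pi_k\lambda_k=\lambda_k-\pi_k$ give $ne_i=d_i+ie_i-d_{i-1}$. Summing over $i=1,\dots,n-1$ yields (14).

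Suppose a weight of order one exists. Fix $b$ with $b-1,b+1\in\mathcal X$. Let $z_j$ contain $j$ copies of $b-1$, $j$ copies of $b+1$ and $M-2-2j$ copies of $b$. Since $M\ge4n-4$, this is defined for $j=0,\dots,2n-3$. The frame $(x,b,z_j)$ has total size $\tau=x+(M-1)b$, which does not depend on $j$. Write $\lambda(y)=ny/(\tau-ny)$.

By (14), the normalizing constant $D_x(j)$ of this frame is $\sum_{i<n}(n-i)e_i$, where $e_i$ is the coefficient of $v^i$ in
$$
\{1+\lambda(x)v\}\,\{1+\lambda(b-1)v\}^j\,\{1+\lambda(b+1)v\}^j\,\{1+\lambda(b)v\}^{M-1-2j}. \tag{15}
$$
Expanding by the binomial series shows that $D_x(j)$ is a polynomial in $j$ of degree at most $n-1$. Its coefficient of $j^{n-1}$ is
$$
\{\lambda(b-1)+\lambda(b+1)-2\lambda(b)\}^{n-1}/(n-1)!\,,
$$
which is positive by strict convexity of $\lambda$. So the degree is exactly $n-1$.

Under the weights release, $W$ depends only on the selected sizes and $\tau$. The same is true of the numerator of (5). Hence $c(x,b,z_j)D_x(j)$ is a sum over the $(n-2)$-subsets of the entries of $z_j$, and each term depends only on $x$ and the subset's composition. The number of subsets with a given composition is
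$$
\binom j{i_1}\binom j{i_2}\binom{M-2-2j}{i_3},\qquad i_1+i_2+i_3=n-2 .
$$
Thus $c(x,b,z_j)=N_x(j)/D_x(j)$ for a polynomial $N_x$ of degree at most $n-2$.

By Lemma 4, $N_xD_{x'}=N_{x'}D_x$ at the $2n-2$ points $j=0,\dots,2n-3$, for all $x,x'\in\mathcal X$. Both sides have degree at most $2n-3$, so they are the same polynomial. Therefore $N_x/D_x$ is one rational function, common to all $x$. It equals one at $j=0$, by Lemma 4 with $v=(b,\dots,b)$, and it tends to zero at infinity. It must have a pole $j_0\in\mathbb C$, and then
$$
D_x(j_0)=0\qquad\text{for every }x\in\mathcal X .
$$
Normalizing constants of actual frames are positive, so $j_0\notin\{0,\dots,n-2\}$. Hence $\binom{j_0}{n-1}\ne0$.

Now regard $D_x(j_0)$ as a rational function of $\tau$, with $x=\tau-(M-1)b$. Multiplying it by
$$
(\tau-nx)\prod_{y\in\{b-1,b,b+1\}}(\tau-ny)^{n-1}
$$
gives a polynomial in $\tau$ of degree at most $3n-2$. This polynomial has at least $3n-1$ zeros, so the rational function vanishes identically.

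At $\tau=n(b+1)$, however, $\lambda(b+1)$ has a simple pole, while $\lambda(b-1)$ and $\lambda(b)$ are finite. So is $\lambda(x)$, because the size assumption gives $n(b+1)<Mb+1$. By (15), the coefficient of $\lambda(b+1)^{n-1}$ in $D_x(j_0)$ is $\binom{j_0}{n-1}\ne0$, and no higher power occurs. The rational function therefore has a pole of order $n-1$, a contradiction.

*Part (iii).* Let $q(s)$ be the probability of the selected set given the frame, and put $W=1/\{\binom Mnq(s)\}$. Given the frame, the weighted probability of each ordered sample is $1/\{n!\binom Mn\}$. Under the weighted law, $X_1,\dots,X_n$ are therefore independent draws from $p$. This gives (1) for $t=n-1$.

*Part (iv).* Write $M=2I$, and break ties with independent continuous keys. Put
$$
W=I\cdot\mathbf 1\{\text{the second listed PSU has rank }I\text{ or }I+1\}.
$$
For each PSU $k$, let $k^*$ be the median of the other $M-1$ PSUs. It has rank $I+1$ if $k$ is in the lower half, and rank $I$ otherwise. Thus $W\ne0$ exactly when the ordered sample has the form $(k,k^*)$. Each such pair has probability $1/(2I^2)$ given the sorted frame. Moreover $x_{k^*}$ is a function of the other PSUs, so it is independent of $x_k$. Hence
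$$
\mathbb E_p\{Wa(X_1)\xi(X_2)\}=\frac1M\sum_k\mathbb E\{a(x_k)\xi(x_{k^*})\}=p(a)\,\mathbb E\,\xi(x_{1^*}),
$$
which gives both equations in (1). ∎
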